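# Minimax Rates for the Variance Components in Nonparametric Regression with Repeated Measures

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study estimation of the two variances in a nonparametric random intercept model with $n$ clusters of fixed size. The regression function has Hölder smoothness $\beta$ in $d$ dimensions, the errors have bounded fourth moments, and the joint law of the covariates in a cluster is unknown. When this law is unrestricted, the minimax root mean squared error for either variance is $n^{-\min\{1/2,\,(2\beta+b)/(d+2b)\}+o(1)}$ for every $\beta$ and $d$, where $b=\min(\beta,1)$. For $\beta<d/4$, each component is then polynomially harder to estimate than their sum. For $\beta<1$ we obtain the exact order, $n^{-1/2}+(n^3\log n)^{-\beta/(d+2\beta)}$, and show that the logarithmic factor becomes $(\log n)^{-1/2}$ when the covariates have a joint density bounded above and below. If this density also has smoothness $\gamma>0$ and $\beta\le1+\gamma$, the exact order for the intercept variance is $n^{-1/2}+n^{-(3\beta+2\gamma)/(d+2\beta+2\gamma)}$.

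## 1. Introduction

This paper concerns the random intercept model
$$Y_{ij}=\alpha_i+m(X_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J,\tag{1}$$
where $J\ge2$ is fixed, $X_{ij}\in[0,1]^d$, the function $m$ is unknown, and $\alpha_i$ and $\varepsilon_{ij}$ have variances $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$. We call $i$ the cluster and $j$ the wave.

Ruckstuhl, Welsh and Carroll (2000) set two tasks for this model: estimating $m$ and estimating the two variances. The first was pursued by Lin and Carroll (2000), Wang (2003) and many others. For the second, Ruckstuhl, Welsh and Carroll argued, following Hall and Carroll (1989), that residuals give the parametric rate when $d=1$ and $m$ is twice differentiable. Sun, Zhang and Tong (2007) treat random effect covariances in related smooth models. We ask how accurately the variances can be estimated when $m$ need not be smooth relative to the dimension.

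For independent observations, much is known. Differences of close pairs estimate the error variance at rate $n^{-1/2}+n^{-4\beta/(d+4\beta)}$ when $\beta\le1$, and this is optimal (Robins et al. (2008), Shen et al. (2020)). For $\beta>1$ and rough design densities, Aronow and Lopatto (2026) determine the minimax exponent, and Dobriban et al. (2026) give a two-scale estimator. Applied to one wave of (1), these results concern only the sum $\sigma_\alpha^2+\sigma_\varepsilon^2$.

Splitting the sum is a different problem, because
$$\operatorname{cov}(Y_{i1},Y_{i2})=\sigma_\alpha^2+\operatorname{cov}\{m(X_{i1}),m(X_{i2})\}.$$
Dependence between repeated covariates, acting through fine features of $m$, can imitate a random intercept. We determine how large an intercept variance can be imitated.

Write $\|\cdot\|_\beta$ for the usual Hölder norm, with derivatives up to order $\lceil\beta\rceil-1$, and put $b=\min(\beta,1)$. The following conditions are in force throughout.

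**C-1** The vectors $\mathbf X_i=(X_{i1},\dots,X_{iJ})$, the $\alpha_i$ and the $\varepsilon_{ij}$ form three independent i.i.d. families. The $\alpha_i$ and $\varepsilon_{ij}$ have mean zero and fourth moments at most 3.

**C-2** $\|m\|_\beta\le1$.

We use three classes of laws for $\mathbf X_i$. The class $\mathcal P_{\rm all}$ contains every law. The class $\mathcal P_0$ contains the laws with a density $1/2\le f\le2$. For $\gamma>0$, the class $\mathcal P_\gamma$ requires in addition that $\|f\|_\gamma\le2$. Let $R_n(\sigma^2,\mathcal P)$ be the minimax root mean squared error for a component $\sigma^2$ over C-1, C-2 and $\mathcal P$. Theorems 1–4 together give the following orders.

| Class | Range | Component | Order of $R_n$ |
|---|---|---|---|
| $\mathcal P_{\rm all}$ | $\beta<1$ | either | $n^{-1/2}+(n^3\log n)^{-\beta/(d+2\beta)}$ |
| $\mathcal P_0$ | $\beta<1$ | either | $n^{-1/2}+n^{-3\beta/(d+2\beta)}(\log n)^{-1/2}$ |
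| $\mathcal P_{\rm all}$, $\mathcal P_0$ | $1\le\beta<d/4$ | either | $n^{-(2\beta+1)/(d+2)+o(1)}$ |
| $\mathcal P_\gamma$ | $\beta\le1+\gamma$ | $\sigma_\alpha^2$ | $n^{-1/2}+n^{-(3\beta+2\gamma)/(d+2\beta+2\gamma)}$ |
| all three | $\beta\ge d/4$ | either | $n^{-1/2}$ |

Section 2 constructs an estimator that needs no assumption on the design. Section 3 improves on it when there is a bounded or smooth density. Section 4 gives the lower bounds, and the proofs are in the Appendix. Constants $c,C>0$ do not depend on $n$ or on the distribution within a class, and $n$ is taken large.

## 2. Matched Contrast Estimation

Suppose first that $\beta\le1$. For distinct clusters $i,p,q$, the conditional mean of
$$(Y_{i1}-Y_{p1})(Y_{i2}-Y_{q2})\tag{2}$$
differs from $\sigma_\alpha^2$ by at most $(|X_{i1}-X_{p1}|\,|X_{i2}-X_{q2}|)^\beta$. Only the product of the two distances has to be small. The usable triples therefore fill a hyperbolic region, whose volume carries a logarithmic factor.

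For general $\beta$, let $D$ be the dimension of the polynomials of degree less than $\beta$ on $\mathbb R^d$. For $a\in\mathbb R^n$ put
$$B_j(a)=\sup_{\|m\|_\beta\le1}\Big|\sum_pa_pm(X_{pj})\Big|.$$
A *contrast at $i$* is a vector $a\in[-1,1]^n$ with $a_i=1$ and at most $D+2$ nonzero entries. A *block* is a pair $(a,a')$ of contrasts at the same $i$, with supports meeting only in $i$, such that $B_1(a)B_2(a')\le\tau$. Using the covariates alone, choose a largest family of blocks that share no clusters. If its size is $M$, set
$$\hat\sigma_\alpha^2=M^{-1}\sum_{(a,a')}\Big(\sum_pa_pY_{p1}\Big)\Big(\sum_qa'_qY_{q2}\Big).$$
Similarly, let $\hat\sigma^2_{\rm tot}$ be the average of $(\sum_pa_pY_{p1})^2/\sum_pa_p^2$ over a largest family of disjointly supported contrasts with $B_1(a)^2\le\tau'$. Empty averages are zero. Put $\hat\sigma_\varepsilon^2=\hat\sigma^2_{\rm tot}-\hat\sigma_\alpha^2$.

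The next result is proved in Appendix A.1. For $\beta>1$ the proof corrects a close pair using observations at a coarser scale; see Dobriban et al. (2026) for the two-scale idea with independent data.

**Theorem 1.** *Suppose that C-1 and C-2 hold, with any $\beta>0$ and $d\ge1$. There are $\tau,\tau'$, depending only on $n,\beta,d$, such that uniformly over $\mathcal P_{\rm all}$ the root mean squared errors of $\hat\sigma_\alpha^2$ and $\hat\sigma_\varepsilon^2$ are at most*
$$C\{n^{-1/2}+n^{-(2\beta+b)/(d+2b)}(\log n)^{-b/(d+2b)}\}.$$
*That of $\hat\sigma^2_{\rm tot}$, as an estimator of $\sigma_\alpha^2+\sigma_\varepsilon^2$, is at most $C\{n^{-1/2}+n^{-2(\beta+b)/(d+4b)}\}$.*

For $\beta<d/4$, the two exponents fall short of $1/2$ by $(d-4\beta)/(2d+4b)$ and $(d-4\beta)/(2d+8b)$ respectively. The error in the sum is therefore of polynomially smaller order.

## 3. Kernel Estimation

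Fix a smooth function $w\ge0$, not identically zero, with compact support in $(0,1)^d$. For an even kernel $K$ write $K_h(x)=h^{-d}K(x/h)$ and $K^w_h(x,x')=w(x)w(x')K_h(x-x')$. For a finite set $\mathcal S$ of bandwidth pairs, define
$$\Omega_{ipq}=|\mathcal S|^{-1}\sum_{(a,a')\in\mathcal S}K^w_a(X_{i1},X_{p1})K^w_{a'}(X_{i2},X_{q2}).$$
Let $i,p,q$ range over three disjoint groups of $\lfloor n/3\rfloor$ clusters. Let $U_0$ be the average of $\Omega_{ipq}$, and $U_1$ the average of its product with (2). The estimator $\tilde\sigma_\alpha^2$ is $U_1/U_0$ truncated to $[0,2]$, and is zero if $U_0=0$.

**Theorem 2.** *Suppose that C-1 and C-2 hold, and put $H=n^{-1/d}$.*

*(i) Let $\beta<\min(1,d/4)$. Take $K$ Gaussian and $\mathcal S=\{(2^{-s}H,2^{s-L}H):0\le s\le L\}$, where $2^{(d+2\beta)L}\asymp n^{1-4\beta/d}$. Uniformly over $\mathcal P_0$, the root mean squared errors of $\tilde\sigma_\alpha^2$ and of $\tilde\sigma_\varepsilon^2=\hat\sigma_{\rm tot}^2-\tilde\sigma_\alpha^2$ are at most $Cn^{-3\beta/(d+2\beta)}(\log n)^{-1/2}$.*

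*(ii) Let $\gamma>0$ and $\beta\le1+\gamma$. Take $K$ with a smooth Fourier transform equal to one on $|\omega|\le1$ and zero on $|\omega|\ge2$. Take $\mathcal S=\{(h,H)\}$, where $h=\min\{H,n^{-(2-2\beta/d)/(d+2\beta+2\gamma)}\}$. Uniformly over $\mathcal P_\gamma$, the root mean squared error of $\tilde\sigma_\alpha^2$ is at most $C\{n^{-1/2}+n^{-(3\beta+2\gamma)/(d+2\beta+2\gamma)}\}$.*

The proof is in Appendix A.2. In part (i), averaging over bandwidths reduces the bias as well as the variance. The bias functions are nearly orthogonal, and a bounded density cannot align with all of them.

## 4. Lower Bounds

**Theorem 3.** *The following bounds hold under C-1 and C-2, even if the $\alpha_i$ and $\varepsilon_{ij}$ are known to be Gaussian. For either component $\sigma^2$ and each of the three classes, $R_n\ge cn^{-1/2}$. Moreover:*

*(a) if $\beta<\min(1,d/4)$, then $R_n(\sigma^2,\mathcal P_{\rm all})\ge c(n^3\log n)^{-\beta/(d+2\beta)}$;*

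*(b) if $\beta<\min(1,d/4)$, then $R_n(\sigma^2,\mathcal P_0)\ge cn^{-3\beta/(d+2\beta)}(\log n)^{-1/2}$;*

*(c) if $\gamma>0$ and $4\beta+2\gamma<d$, then $R_n(\sigma^2,\mathcal P_\gamma)\ge cn^{-(3\beta+2\gamma)/(d+2\beta+2\gamma)}$.*

**Theorem 4.** *Let $1\le\beta<d/4$ and $\epsilon>0$. Under C-1 and C-2, even with Gaussian errors, $R_n(\sigma^2,\mathcal P_0)\ge n^{-(2\beta+1)/(d+2)-\epsilon}$ for either component and all large $n$.*

These are proved in Appendices A.3 and A.4. Both proofs make $(\sigma_\alpha^2,\sigma_\varepsilon^2)=(0,1)$ hard to distinguish from a pair with the same sum and $\sigma_\alpha^2>0$. They therefore also limit the power of tests for the presence of a random intercept.

Perturbing the design and the regression function together is an idea of Robins et al. (2009). Aronow and Lopatto (2026) combine rough designs with interpolation when $\beta>1$. Matching Gaussian moments by bounded variables follows Wang et al. (2008) and Shen et al. (2020).

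The additional difficulty here is that a false covariance between $Y_{i1}$ and $Y_{i2}$ also appears between $Y_{i1}$ and the responses at neighbours of $X_{i2}$, where it can be detected. For Theorem 3 we cancel it by an alternating sum over scales, of the kind used in Smolyak's (1963) quadrature. For Theorem 4 we remove it by interpolation, and use lists with equal power sums, as in the Prouhet–Tarry–Escott problem, to alter one joint cumulant of the prior at a time.

## 5. Discussion

The slow rates come from not knowing how the repeated covariates depend on each other. If $X_{i1}$ and $X_{i2}$ are independent, the sample covariance of the first two waves estimates $\sigma_\alpha^2$ at rate $n^{-1/2}$ for every bounded $m$. The same rate is available for any known $f\in\mathcal P_0$. Writing $f_1,f_2,f_{12}$ for its marginals, the average over $p\ne q$ of
$$Y_{p1}Y_{q2}f_{12}(X_{p1},X_{q2})/\{f_1(X_{p1})f_2(X_{q2})\}$$
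is unbiased for $E(Y_{i1}Y_{i2})-\sigma_\alpha^2$ and has variance $O(n^{-1})$.

For $d\le4$, our results give the exact order for $\sigma_\alpha^2$ in all three classes and for all $\beta$ and $\gamma$. Two gaps remain when $d\ge5$. For $1\le\beta<d/4$, the rate over $\mathcal P_{\rm all}$ and $\mathcal P_0$ is determined only up to a factor $n^{o(1)}$. For $1+\gamma<\beta<d/4$, our bounds over $\mathcal P_\gamma$ need not match. Our estimators also use the values of $\beta$ and $\gamma$; we have not studied adaptation.

## Appendix

### A.1. Proof of Theorem 1

Given the covariates, the summands of $\hat\sigma_\alpha^2$ are independent, have bounded variances, and have means within $\tau$ of $\sigma_\alpha^2$. Deleting a cluster lowers $M$ by at most one, and can do so only if the cluster belongs to a chosen block. The Efron–Stein inequality gives $\operatorname{var}(M)\le(2D+3)EM$. By Chebyshev's inequality,
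$$E(\hat\sigma_\alpha^2-\sigma_\alpha^2)^2\le\tau^2+CE\{1/\max(M,1)\}\le\tau^2+C/EM.$$
We show that, for a suitable $C_0$ and every integer $L\ge0$,
$$\tau=C_02^{-bL}n^{-2\beta/d}\quad\text{implies}\quad EM\ge cn(L+1)2^{-dL}.\tag{3}$$

*Contrasts in a cube.* Partition $[0,1]^d$ into at most $n/16$ equal cubes of side $H\asymp n^{-1/d}$. Let $V(x)$ be the vector of monomials of degree less than $\beta$. Given points $z_1,\dots,z_{16D}$ of a cube, call a point $x$ of the cube *spanned* if $V(x)$ is a combination of the $V(z_s)$ with coefficients in $[-1,1]$.

By Cramer's rule, every vector in a finite list has coordinates in $[-1,1]$ with respect to a basis of maximal volume chosen from the list. Hence, if $x$ and the $z_s$ are i.i.d., exchangeability shows that $x$ is spanned with probability at least $15/16$.

Choose such a basis among the $V(z_s)$. The coordinates $q_t(x)$ of a spanned $V(x)$ are given by polynomials of degree less than $\beta$, and $|q_t(x)|\le16D$. For $l\ge0$, divide the spanned points into *$l$-classes* by rounding each $q_t$ down to a multiple of $2^{-l}$, and each coordinate of $x$ down to a multiple of $2^{-l}H$. The class is determined by the signs of $O(2^l)$ polynomials. A family of $k$ polynomials of bounded degree in $d$ variables has at most $Ck^d$ sign patterns (Warren (1968), Pollack and Roy (1993)). So there are at most $C_12^{dl}$ classes, whatever the $z_s$.

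If $x,x'$ share an $l$-class, then, summing over the basis,
$$\Big|m(x)-m(x')-\sum_t\{q_t(x)-q_t(x')\}m(z_t)\Big|\le C2^{-bl}H^\beta.\tag{4}$$
Indeed, this contrast annihilates the Taylor polynomial of $m$. On the cube, the remainder is $O(H^\beta)$ and has increments $O(H^{\beta-b}|x-x'|^b)$.

*Counting blocks.* For $j=1,2$, use auxiliary randomization to split the event that $X_{ij}$ lies in a given cube into *bins* of probability exactly $1/n$, and a remainder of smaller probability. Do this so that, in each bin, $X_{ij}$ has its conditional law given the cube. The remainders have total probability at most $1/16$. Form five groups of $\lfloor n/5\rfloor$ clusters: anchors, and helpers and partners for each of the two waves.

Fix an anchor $i$. If both its points lie in bins, then with conditional probability at least $c$ no other anchor lies in either bin and each bin contains exactly $16D$ helpers of its wave. Given this event, these helpers are i.i.d. from the conditional law in the cube, and the partners keep their law. At the cost of the factor $c$, we may thus compute with such helpers as the $z_s$.

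Call $X_{ij}$ *$l$-good* if it lies in a bin, is spanned, and its $l$-class has conditional probability at least $2^{-dl}/(16C_1)$ in the cube. This has probability at least $13/16$. Therefore, for each $0\le l\le L$, with probability at least $5/8$ the point $X_{i1}$ is $l$-good and $X_{i2}$ is $(L-l)$-good. Call such an $l$ favourable.

Let $T_j$ be the largest $l\le L$ for which a wave-$j$ partner shares the bin and the $l$-class of $X_{ij}$, with $T_j=-\infty$ if there is none. Given the anchor and helpers, $T_1$ and $T_2$ are independent, and $P(T_j\ge l)\ge c2^{-dl}$ if $X_{ij}$ is $l$-good. Represent $T_1,T_2$ as nonincreasing functions of independent uniform variables. Then $T_1+T_2\ge L$ on the rectangle $[0,c2^{-dl}]\times[0,c2^{-d(L-l)}]$ for each favourable $l$. The right halves of these rectangles are disjoint, so
$$P(T_1+T_2\ge L)\ge c(L+1)2^{-dL}.$$
On this event (4) supplies a block. Blocks from different anchors use different bins in each wave, and so are disjoint. This proves (3).

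Take $L=0$ if $\beta\ge d/4$, and $2^{(d+2b)L}\asymp n^{1-4\beta/d}\log n$ otherwise. This gives the bound for $\hat\sigma_\alpha^2$.

The same argument with one wave, the event $T_1=L$, and $\tau'=C_02^{-2bL}n^{-2\beta/d}$ bounds the mean squared error of $\hat\sigma^2_{\rm tot}$ by $\tau'^2+C2^{dL}/n$. Take $2^{(d+4b)L}\asymp\max(1,n^{1-4\beta/d})$. The bound for $\hat\sigma_\varepsilon^2$ follows by subtraction. ∎

### A.2. Proof of Theorem 2

In part (i) put $h=2^{-L}H$. Multiplying $m$ by a smooth cutoff equal to one on the support of $w$, we may regard it as a function on $\mathbb R^d$ with $\|m\|_\beta\le C$. Put $g_j=wf_j$.

In part (i), $K_a*g_j\ge K_a*w/2$. In part (ii), $K_a*g_j\to g_j$ uniformly over the class as $a\to0$. Hence $EU_0\ge c$ in both cases, and
$$E(\tilde\sigma_\alpha^2-\sigma_\alpha^2)^2\le C\{\operatorname{var}U_0+\operatorname{var}U_1+(EU_1-\sigma_\alpha^2EU_0)^2\}.$$

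*Variance.* By Hoeffding's decomposition, the variance of either average is at most $C\sum_Tn^{-|T|}v_T$. Here $T$ runs over the nonempty subsets of $\{i,p,q\}$, and $v_T$ is the second moment of the conditional expectation of the summand given the clusters in $T$. The responses contribute only a constant factor, by C-1.

Since $f$ is bounded and $K$ is integrable, $v_T\le C$ for singletons and for $\{p,q\}$. For $\{i,p\}$ and $\{i,q\}$, the triangle inequality in $L^2$ gives $v_T\le C|\mathcal S|^{-2}h^{-d}$. Finally, $\int|K_aK_{a'}|\le C\max(a,a')^{-d}$ gives
$$v_{\{i,p,q\}}\le C|\mathcal S|^{-2}(hH)^{-d}\sum_{s,t}2^{-d|s-t|}\le C|\mathcal S|^{-1}(hH)^{-d}.$$
Both variances are therefore at most $C\{n^{-1}+(|\mathcal S|n^2h^d)^{-1}\}$.

*Bias.* Define $T_ag(x)=\int K_a(x-x')\{m(x)-m(x')\}g(x')\,dx'$. Then
$$EU_1-\sigma_\alpha^2EU_0=|\mathcal S|^{-1}\sum_{(a,a')\in\mathcal S}\iint w(x)w(y)f_{12}(x,y)\,T_ag_1(x)\,T_{a'}g_2(y)\,dx\,dy.\tag{5}$$

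For part (i), let $g=g_j$. We have $|T_ag|\le Ca^\beta$, and
$$T_ag(x)-T_ag(y)=\{m(x)-m(y)\}K_a*g(x)+\int\{K_a(x-x')-K_a(y-x')\}\{m(y)-m(x')\}g(x')\,dx'.$$
Using the bound when $|x-y|\ge a$ and the identity otherwise, we get $|T_ag(x)-T_ag(y)|\le C|x-y|^\beta$. By symmetry of $K$,
$$\int\phi\,g\,T_ag=\tfrac12\iint K_a(x-x')\{m(x)-m(x')\}\{\phi(x)-\phi(x')\}g(x)g(x')\,dx\,dx'.$$
It follows that $|\int g\,T_ag\,T_{a'}g|\le C\min(a,a')^{2\beta}$. The Cauchy–Schwarz inequality with weight $g_1(x)g_2(y)$ now bounds the square of (5) by
$$C|\mathcal S|^{-2}(hH)^{2\beta}\sum_{s,t}2^{-2\beta|s-t|}\le C(hH)^{2\beta}/L.$$
Since $L\asymp\log n$ and $(hH)^{2\beta}\asymp(n^2h^d)^{-1}\asymp n^{-6\beta/(d+2\beta)}$, part (i) follows.

For part (ii), we first note that $|T_ag|\le Ca^\beta$ whenever $\|g\|_\gamma\le C$ and $a\le1$. This is immediate if $\beta\le1$. Otherwise $\gamma\ge\beta-1$ implies that $\{m(x+t)-m(x)\}g(x+t)$ is a polynomial in $t$ without constant term, plus $O(|t|^\beta+|t|^{2\beta})$. The kernel annihilates the polynomial.

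The form
$$B(u,g)=\int u\,T_hg=\int m\,(u\,K_h*g-g\,K_h*u)$$
is antisymmetric. Fix $y$, and take $u=wf_{12}(\cdot,y)$ and $g=g_1$. Put $\bar u=K_{2h}*u$ and $\bar g=K_{2h}*g$. These have bounded $\gamma$-norms and lie within $Ch^\gamma$ of $u$ and $g$ in $L^1$. Convolution with $K_h$ fixes both, so $B(\bar u,\bar g)=0$. Hence
$$|B(u,g)|=|B(u-\bar u,g)-B(g-\bar g,\bar u)|\le Ch^{\beta+\gamma}.$$
Thus (5) is $O(h^{\beta+\gamma}H^\beta)$, and the stated $h$ gives part (ii). ∎

### A.3. Proof of Theorem 3

We use two standard facts. If two priors give data distributions at total variation distance at most $1/2$, and fix the parameter at values $\rho$ apart, then $R_n\ge c\rho$. Also, by Pinsker's inequality,
$$\mathrm{TV}\{N(0,\Sigma),N(0,\Sigma')\}\le C\|\Sigma-\Sigma'\|_F\qquad\text{if }\Sigma,\Sigma'\ge I/2.\tag{6}$$
Taking $m=0$, a uniform design, and variance pairs $(0,1)$ and $(cn^{-1/2},1-cn^{-1/2})$ gives the bound $cn^{-1/2}$. We prove (a)–(c) together.

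**Step 1: the priors.** Fix an integer $R\ge\max(2,d/\beta)$. Let $\nu$ be a finitely supported law with the same moments as $N(0,1)$ up to order $2R$, as given by Gauss quadrature. Let $\psi\ge0$ be smooth, supported in $[-1,1]^d$, and satisfy $\sum_{v\in\mathbb Z^d}\psi(x-v)^2=1$.

A *field of scale $a$* is $G(x)=\sum_v\xi_v\psi(x/a-v)$, with coefficients i.i.d. from $\nu$. Its derivatives of order $r$ are $O(a^{-r})$. Its covariance $\kappa_a(x,x')$ lies in $[0,1]$, equals one at $x=x'$, and vanishes if $|x-x'|_\infty\ge2a$.

Put $H=\delta n^{-1/d}$, with $\delta$ a small constant. We choose scales $h_\ell,h'_\ell\le H$, for $0\le\ell\le2S$, with
$$h_{2s+1}=h_{2s},\qquad h'_{2s+1}=h'_{2s+2},\qquad h'_0=h_{2S}=h.$$
These relations give
$$\sum_\ell(-1)^\ell\kappa_{h_\ell}=\sum_\ell(-1)^\ell\kappa_{h'_\ell}=\kappa_h.\tag{7}$$
For each pair of waves $j<k$ and each $\ell$, take independent fields $G^{jk}_\ell$ and $G'^{jk}_\ell$ of scales $h_\ell$ and $h'_\ell$. Given amplitudes $A_\ell,A'_\ell$ and $\rho>0$, set
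$$m^\pm=\sum_{j<k}\sum_\ell(A_\ell G^{jk}_\ell\pm A'_\ell G'^{jk}_\ell),\qquad\theta_\ell=(-1)^\ell\rho/(A_\ell A'_\ell).$$

Let $e_r$ be the orthonormal Hermite polynomials, and put
$$M_\theta(g,g')=\sum_{r=0}^R\theta^re_r(g)e_r(g'),\qquad F_z(\mathbf g,\mathbf g')=\prod_\ell M_{z\theta_\ell}(g_\ell,g'_\ell).$$
We use a positive function $F=\sum_tw_tF_{z_t}$ whose weights satisfy
$$\sum_tw_tz_t^r=1,\qquad0\le r\le R.\tag{8}$$
The choice $F=F_1$ is one example. With $\mathbf G^{jk}=(G^{jk}_\ell)_\ell$, define
$$f_\xi(\mathbf x)=\prod_{j<k}F\{\mathbf G^{jk}(x_j),\mathbf G'^{jk}(x_k)\},\qquad Z=\int f_\xi.$$

Under both hypotheses, draw the coefficients from their product law reweighted by $Z^n/E_\nu Z^n$, and use the design density $f_\xi/Z$. Hypothesis $+$ has mean $m^+$ and variances $(0,1)$. Hypothesis $-$ has mean $m^-$ and variances $(2\rho,1-2\rho)$. Under both, the covariates have density $E_\nu\prod_if_\xi(\mathbf X_i)/E_\nu Z^n$.

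**Step 2: the parameters.** Below, $c_0$ is a small constant, and $c_1$ is a small constant chosen after $c_0$ and $\delta$. Define
$$W(u,u')=\#\{\ell:|u|_\infty<2h_\ell,\ |u'|_\infty<2h'_\ell\}.$$

*Case (a).* Take $(h_{2s},h'_{2s})=(2^{-s}H,2^{s-S}H)$, $A_\ell=c_0h_\ell^\beta$ and $A'_\ell=c_0h_\ell'^\beta$. Since $\beta<1$, we have $\sum_\ell h_\ell^\beta\min(1,t/h_\ell)\le Ct^\beta$, so C-2 holds. Summing the volumes of intersections of boxes gives $\iint W^2\le CS(hH)^d$. Take
$$F=F_1,\qquad\rho=c_1(hH)^\beta,\qquad2^{(d+2\beta)S}\asymp n^{1-4\beta/d}\log n.$$
Each factor $M_{\theta_\ell}$ is within $Cc_1$ of one, and so is positive.

*Case (b).* Use the same form of scales and amplitudes, with
$$\rho=c_1(hH)^\beta S^{-1/2},\qquad2^{(d+2\beta)S}\asymp n^{1-4\beta/d}.$$
Then $\sum_\ell\theta_\ell^2\le Cc_1^2$. To keep $F$ bounded we use products with imaginary coefficients, a device of Salem and Zygmund (1947). Let $z_t=t\sqrt{-1}/\eta$ for integers $|t|\le R$, and let $w_t$ be the Lagrange basis polynomials for these nodes, evaluated at 1. Then (8) holds and $F$ is real. As $\eta\to0$, we have $w_0\to1$ and $w_t\to0$ for $t\ne0$.

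For imaginary $z$ with $|z\theta|\le1$, the linear term of $M_{z\theta}$ is imaginary, so $|M_{z\theta}|\le1+C|z\theta|^2$. Fix $\eta$ small, and then $c_1$ so small that every $|F_{z_t}|\le2$. Since $F_0=1$, we obtain $|f_\xi-1|\le1/4$. Thus $f_\xi/Z\in\mathcal P_0$.

*Case (c).* Fix $\lambda\in(\beta/(\beta+\gamma),1)$ and $0<2\eta<\lambda(\beta+\gamma)-\beta$. Let $S=2T$ and $h=2^{-(1+\lambda)T}H$, with $T$ chosen so that $h^{d+2\beta+2\gamma}\asymp n^{-2+2\beta/d}$. This is possible because $4\beta+2\gamma<d$. For $0\le s\le T$ put
$$(h_{2s},h'_{2s})=(h'_{2S-2s},h_{2S-2s})=(2^{-s}H,2^{\lambda s}h).$$
With $s(\ell)=\min(\ell,2S-\ell)/2$, take
$$A_\ell=c_02^{-\eta s(\ell)}h_\ell^\beta,\qquad A'_\ell=c_02^{-\eta s(\ell)}h_\ell'^\beta,\qquad\rho=c_1h^{\beta+\gamma}H^\beta,\qquad F=F_1.$$
The $\beta$-norms of the terms of $m^\pm$ sum geometrically, so C-2 holds. Also
$$\|M_{\theta_\ell}(G_\ell,G'_\ell)-1\|_\gamma\le C|\theta_\ell|\min(h_\ell,h'_\ell)^{-\gamma}\le Cc_12^{-\{\lambda(\beta+\gamma)-\beta-2\eta\}s(\ell)}.$$
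These bounds are summable, and the Hölder norm is submultiplicative up to a constant. Hence $\|f_\xi-1\|_\gamma\le1/4$ and $f_\xi/Z\in\mathcal P_\gamma$. Since $h_\ell h'_\ell\asymp2^{-(1-\lambda)s(\ell)}hH$, the triangle inequality gives $\iint W^2\le C(hH)^d$.

In all three cases, $\rho$ has the order asserted in the theorem, $\sup|m^\pm|\le CH^\beta$, and
$$\rho^2\Big(n^2h^d+n^3\iint W^2\Big)\le C_\delta c_1^2.\tag{9}$$

**Step 3: reduction to Gaussian fields.** In Steps 3–5, probabilities and expectations over the covariates refer to $nJ$ independent uniform points. Link two points if their sup-distance is less than $2H$, and call the resulting connected sets *patches*. Form the bipartite multigraph in which each point joins its cluster to its patch. Let $\mathcal F$ be the event that this graph is a forest whose components have at most $\log n$ clusters.

If there is a cycle, two points of some cluster are connected through links and other clusters. A shortest such connection gives distinct clusters $i_1,\dots,i_r$, with $r\ge1$, each having an entry point and an exit point. Each exit is linked to the next entry cyclically, and the entry and exit of $i_1$ differ. The $r$ links form a union of paths, so the probability of a cycle is at most $\sum_{r\ge1}\{nJ^2(4H)^d\}^r\le C\delta^d$.

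By Cayley's formula, the expected number of trees on $r$ linked clusters is at most $ne^r(C\delta^d)^{r-1}$. Hence $P(\mathcal F)\ge1-C\delta^d-o(1)$ for small $\delta$.

Let $\tilde F$ be $F_1$ with the Hermite series left untruncated. By Mehler's formula, it is the density of independent standard normal pairs with correlations $\theta_\ell$, relative to independent standard normals.

**Lemma 1.** *Let $Q$ be a polynomial of degree at most $R$ in the coefficients. Integrate $Q\,F\{\mathbf G^{jk}(x),\mathbf G'^{jk}(x')\}$ over a set of unprimed coefficients that includes all those entering $\mathbf G^{jk}(x)$. The result is unchanged if $(\nu,F)$ is replaced by $(N(0,1),\tilde F)$. It is a polynomial of degree at most $R$ in the remaining coefficients, and equals one if $Q=1$. The same holds with primed and unprimed interchanged.*

*Proof.* The integrand has degree at most $2R$ in each integrated coefficient, so $\nu$ may be replaced by $N(0,1)$. Then $\prod_\ell e_{r_\ell}\{G_\ell(x)\}$ is orthogonal to $Q$ if $\sum r_\ell>R$. By (8), the other terms of $F$ and $\tilde F$ agree. Under the weight $\tilde F$, the integrated coefficients are a linear function of $\mathbf G'(x')$ plus an independent Gaussian vector. This gives the remaining assertions. ∎

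For each $j<k$, attach two nodes to each patch. They hold, respectively, the unprimed and the primed coefficients that enter the fields at its points. Different nodes hold disjoint sets of coefficients. Cluster $i$ contributes a factor $F$ joining the unprimed node of $X_{ij}$ to the primed node of $X_{ik}$. On $\mathcal F$ these edges form a forest.

Removing leaves one at a time with Lemma 1 has two consequences on $\mathcal F$. First, $E_\nu\prod_if_\xi(\mathbf X_i)=1$. Second, given the covariates, the coefficients have the same moments up to order $R$ as in the centred Gaussian model defined by $(N(0,1),\tilde F)$. In both models, different components of the cluster–patch graph are independent.

If random vectors $V,\tilde V$ have equal moments up to order $R$, and independent Gaussian noise with covariance at least $I/2$ is added, the total variation distance is at most $C(E|V|^{R+1}+E|\tilde V|^{R+1})$. This follows by Taylor expansion of the shifted Gaussian density in $L^1$, and $C$ does not depend on the dimension. Summing over components, the conditional law of the responses is therefore within
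$$Cn(H^{2\beta}\log n)^{(R+1)/2}=o(1)$$
of its Gaussian counterpart $N(0,\Sigma_\pm)$, uniformly on $\mathcal F$.

**Step 4: the normalizing constant.** We show that $E_\nu Z^n\le1+C\delta^{2d}$. Write $f_\xi$ as a product of $U$ independent factors, each bounded by $B$ and involving scales at most $(a,a')$.

In cases (b) and (c), use the factors $F$, with $B=2$ and $a=a'=H$. In case (a), use the factors $M_{\theta_\ell}$, with $U\le CS$, $B=1+Cc_1$ and $aa'\le2^{1-S}H^2$. For small $c_1$, in every case
$$B^U(aa')^{d/2}\le CH^d.$$

Fix a factor, belonging to waves $j<k$. Repeatedly delete a cluster if its wave-$j$ point is at distance at least $2a$ from all other remaining wave-$j$ points, or if the corresponding statement holds for wave $k$ and $2a'$. As in Lemma 1, a deletion does not change the $\nu$-expectation of the product of this factor over clusters. That expectation is thus at most $B^N$, where $N$ is the number of clusters left. Note that $N\ne1$.

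If none of $r$ ordered points is isolated, then at least half have an earlier neighbour, or at least half have a later one. For $r\le n$ points in wave $j$, this has probability at most $2^{r+1}\{r(4a)^d\}^{r/2}$. The two waves are independent, so
$$P(N=r)\le\binom nr4^{r+1}\{r^2(16aa')^d\}^{r/2}\le\{Cn(aa')^{d/2}\}^r.$$
Hölder's inequality over the $U$ factors gives
$$E_\nu Z^n\le\max EB^{UN}\le1+\sum_{r\ge2}(CnH^d)^r\le1+C\delta^{2d}.$$

**Step 5: the covariances.** Index points by $p,q$. In the Gaussian model, fields with different $(j,k,\ell)$ are independent. Hence $\Sigma_+-\Sigma_-=2\sum_{j<k}\{\Delta^{jk}+(\Delta^{jk})^t\}$, where, omitting $jk$,
$$\Delta_{pq}=\sum_\ell A_\ell A'_\ell\operatorname{cov}\{G_\ell(X_p),G'_\ell(X_q)\}-\rho\,1\{p=(i,j),\ q=(i,k)\text{ for some }i\}.$$
The model is Markov on the forest of nodes, and the vector at each node is standard normal. So the covariance vanishes unless the unprimed node of $p$ is joined to the primed node of $q$. If the unique path uses clusters $i_1,\dots,i_r$, then $r$ is odd and the covariance is
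$$\theta_\ell^r\,\kappa_{h_\ell}(X_p,X_{i_1j})\,\kappa_{h'_\ell}(X_{i_1k},X_{i_2k})\,\kappa_{h_\ell}(X_{i_2j},X_{i_3j})\cdots\kappa_{h'_\ell}(X_{i_rk},X_q).$$

If $r=1$, $p=(i_1,j)$ and $q=(i_1,k)$, then $\Delta_{pq}=0$. If $r=1$ and exactly one of these equalities holds, (7) shows that $\Delta_{pq}$ is $\rho$ times a value of $\kappa_h$ at two distinct points. Such entries contribute at most $C\rho^2n^2h^d$ to $E(1_{\mathcal F}\|\Delta\|_F^2)$.

Every other path has $t\ge2$ factors $\kappa$ evaluated at pairs of distinct points, with at least one of each type. These pairs lie in different patches, so the $2t$ points are distinct. We have $|\Delta_{pq}|\le\rho W(u,u')$, where $u,u'$ are the differences in one pair of each type, and the other $t-2$ pairs must be linked. There are at most $4(nJ)^{t+1}$ choices of labels. These entries contribute at most
$$4\rho^2\sum_{t\ge2}(nJ)^{t+1}(4H)^{d(t-2)}\iint W^2\le C\rho^2n^3\iint W^2.$$

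By (9), $E(1_{\mathcal F}\|\Sigma_+-\Sigma_-\|_F^2)\le C_\delta c_1^2$. On $\mathcal F$, the actual density of the covariates is $1/E_\nu Z^n$. Steps 3 and 4 and (6) therefore bound the total variation distance between the hypotheses by $C\delta^d+C_\delta c_1+o(1)$. Choose $\delta$, and then $c_1$, small. Both variance components differ by $2\rho$ between the hypotheses, which proves the theorem. ∎

### A.4. Proof of Theorem 4

Fix $\delta>0$; constants may now depend on $\delta$. Put
$$H=n^{-(1+\delta)/d},\qquad2^{(d+2)L}\asymp n^{1-4\beta/d},\qquad\rho=n^{-2\delta}H^{2\beta}2^{-L}.$$
Then $\rho\asymp n^{-(2\beta+1)/(d+2)-2\delta(1+\beta/d)}$. Since $\delta$ is arbitrary, it suffices to make the variance pairs $(0,1)$ and $(\rho,1-\rho)$ indistinguishable.

**Step 1: the design.** Write $x_p=X_p/H$. Link points with $|x_p-x_q|\le10\sqrt d$, and form components using links and cluster membership. Let $\mathcal G$ be the event that every component has at most $N$ points, no two points of one cluster are linked, and all distances $|x_p-x_q|$ are at least $n^{-3}$. A component with at least $r$ clusters occurs with probability $O(n^{1-\delta(r-1)})$. The other two conditions fail with probability $o(1)$, by a union bound. So, for a large constant $N$, we have $P(\mathcal G)\to1$ uniformly over $\mathcal P_0$.

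Let $\chi$ be smooth and radially nonincreasing, equal to one on $|u|\le2\sqrt d$ and zero on $|u|\ge4\sqrt d$. Put $\omega_0=1-\chi$ and $\omega_l(u)=\chi(2^{l-1}u)-\chi(2^lu)$ for $l\ge1$. For a point $p$, give each other point $s$ an independent level, equal to $l$ with probability $\omega_l(x_s-x_p)$. Let $\pi_a(p)$ be the probability that these levels sum to $a$, and define
$$w_{ijk}=\sum_{a+a'\le L}\pi_a(i,j)\pi_{a'}(i,k)\in[0,1].$$

On $\mathcal G$, the event $w_{ijk}\ne1$ requires $r\le N$ distinct further points, at distances $O(2^{-l_1}),\dots,O(2^{-l_r})$ from $x_{ij}$ or $x_{ik}$, with $\sum l_s>L$. Since $nH^d\le1$, this has probability at most $CL^N2^{-dL}$.

Let $\Sigma^X$ be block diagonal over clusters, with unit diagonal and off-diagonal entries $\rho w_{ijk}$. Let $\Sigma_\rho$ be the error covariance for the variances $(\rho,1-\rho)$. Uniformly over $\mathcal P_0$,
$$E(1_{\mathcal G}\|\Sigma^X-\Sigma_\rho\|_F^2)\le Cn\rho^2L^N2^{-dL}=o(1).\tag{10}$$

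**Step 2: interpolation.** Let $\psi$ be as in Appendix A.3.

**Lemma 2.** *Let $a\le L$ and $B_a=C2^a(\log n)^N$, with $C$ large. For each $0\le r\le N$ there is a random tuple $(\zeta,\phi,u_1,\dots,u_r)$ of real functions supported in $|x|\le5\sqrt d$, whose law does not depend on the design, with the following properties. The functions $\zeta,u_l$ are bounded by one, and $\phi$ is $\psi$ times a monomial of degree at most $N$. On $\mathcal G$, for all points $p,q$,*
$$\sum_{r=0}^N\sum_{v\in\mathbb Z^d}E\Big[\zeta(x_p-v)\,\phi(x_q-v)\prod_{l=1}^r\sum_su_l(x_s-v)\Big]=\frac{\pi_a(p)}{B_a}1\{p=q\}.\tag{11}$$

*Proof.* Put $g_0(u;y)=\omega_0(u)$, and $g_l(u;y)=\omega_l(u)(1-y^tu/|u|^2)$ for $l\ge1$. Consider
$$I_p(x)=\sum_v\psi(x_p-v)\psi(x-v)\sum_{(l_s):\,\sum l_s=a}\ \prod_{s\ne p}g_{l_s}(x_s-x_p;x-x_p).$$
We have $I_p(x_p)=\pi_a(p)$. For $q\ne p$ we have $I_p(x_q)=0$: the first sum vanishes if $|x_q-x_p|>2\sqrt d$, and otherwise the factor $s=q$ vanishes. It remains to write $I_p(x_q)/B_a$ in the form (11).

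On $\mathcal G$ we may replace $\omega_0$ by $1-\sum_{l=1}^{L'}\omega_l$, with $L'=O(\log n)$. Multiply out. At most $N$ points contribute factors other than one. The second sum in $I_p$ thus becomes a combination, with bounded coefficients, of $O\{(\log n)^N\}$ terms. Each term is a monomial in $x-x_p$ of degree at most $N$, times
$$\sum_{s_1,\dots,s_r\text{ distinct}}\ \prod_{t=1}^r\Gamma_t(x_{s_t}-x_p),\qquad r\le N.$$
Each $\Gamma_t$ is some $\omega_l(u)$ or a coordinate of $\omega_l(u)u/|u|^2$. These functions vanish at zero, so the index $p$ may be included in the sums. By scaling, their Fourier transforms have $L^1$ norms $O(1)$ and $O(2^l)$ respectively. The product of the norms in each term is $O(2^a)$.

Inclusion–exclusion turns a sum over distinct indices into a bounded number of products of unrestricted sums $\sum_s\Gamma(x_s-x_p)$, where each $\Gamma$ is a product of some of the $\Gamma_t$. The bound $O(2^a)$ persists, because the Fourier $L^1$ norm is submultiplicative. If $\psi(x_p-v)\ne0$, then
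$$\Gamma(x_s-x_p)=1\{|x_s-v|\le5\sqrt d\}\int\hat\Gamma(z)e^{\sqrt{-1}\,z^t(x_s-v)}e^{-\sqrt{-1}\,z^t(x_p-v)}\,dz.$$
Expand the monomials using $x-x_p=(x-v)-(x_p-v)$, and separate real and imaginary parts. This writes $I_p(x_q)$ as an integral of expressions of the form in (11), against measures of mass at most $B_a$. Absorb signs into $\zeta$, divide by $B_a$, and put any missing probability on $\zeta=0$. ∎

**Step 3: the priors.** Put $t=n^{-\delta/(2N+3)}$, and fix $R\ge2N+3$ with $t^{R+1}\le n^{-3}$.

For each $e\le2N+3$ there are two finite lists $\Theta_e^\pm$ in $[0,1]^e$ with the following property. Every monomial of degree at most $R$ has the same sum over both lists, except $\theta_1\cdots\theta_e$, whose sum over $\Theta_e^+$ is larger by some $c_e>0$. Indeed, these monomials are linearly independent on the grid $\{0,1/R,\dots,1\}^e$, so rational weights on the grid isolate any one of them. Clear denominators, and separate the positive and negative weights.

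A *type* is a tuple $(j,k,a,a',r,r')$ with $j<k$, $a+a'\le L$ and $0\le r,r'\le N$. Put $e=r+r'+3$. For each $v$, independently draw the tuple of Lemma 2 for $(a,r)$, and fair signs $s_{v0},\dots,s_{vr}$. Define
$$\Phi(x)=\sum_vs_{v0}\phi_v(x-v),\qquad U_l(x)=\sum_vs_{vl}u_{vl}(x-v),\qquad\Psi(x)=\sum_vs_{v0}\cdots s_{vr}\zeta_v(x-v).$$
Define $\Phi',U'_l,\Psi'$ independently from $(a',r')$.

A *perturbation* of this type, with parameter $\theta\in[0,1]^e$, acts as follows in the rescaled coordinates. It adds $tH^\beta(\theta_1\Phi+\theta_2\Phi')$ to $m$. To a function $g$ of the covariates of a cluster, it adds
$$t\theta_3\mu\,\Psi(x_j)\Psi'(x_k)+t\sum_{j'=1}^J\Big\{\sum_{l\le r}\theta_{3+l}U_l(x_{j'})+\sum_{l\le r'}\theta_{3+r+l}U'_l(x_{j'})\Big\},$$
where $\mu=\rho B_aB_{a'}/(c_et^eH^{2\beta})$. By the choice of $\rho$, we have $\mu\le1$ for large $n$.

Under hypothesis $\pm$, add independent perturbations for every type and every $\theta\in\Theta_e^\pm$. There are $O\{(\log n)^2\}$ of them, so $\|m\|_\beta$ and $\sup|g|$ are $o(1)$. The design density is $\exp(g)/Z$, where $Z=\int\exp(g)$, and it lies in $\mathcal P_0$. As in Appendix A.3, reweight each prior by $Z^n$; below, $E_\pm$ denotes expectation before reweighting. Hypothesis $+$ has error covariance $I$, and hypothesis $-$ has $\Sigma_\rho$.

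**Step 4: comparison.** Fix a design in $\mathcal G$. Different components involve disjoint sets of indices $v$, so the unnormalized likelihood factorizes over components. With sums restricted to one component, put
$$\Lambda_\pm(\lambda)=\log E_\pm\exp\Big\{\sum_ig(\mathbf X_i)+\sum_p\lambda_pm(X_p)\Big\},$$
for complex $\lambda$ with $|\lambda|_\infty\le H^{-\beta}$.

One perturbation contributes $\log E\exp(\sum_l\theta_lV_l)$, where $V_1,\dots,V_e$ are bounded by $Ct$ and their law does not depend on $\theta$. Expand in $\theta$ to degree $R$, with error $O(n^{-3})$. In the difference between the two lists, only the coefficient of $\theta_1\cdots\theta_e$ survives. This is the joint cumulant of $V_1,\dots,V_e$.

Every proper nonempty subproduct of the $V_l$ has mean zero, because some family of signs occurs in it exactly once. The cumulant therefore equals $E\prod_lV_l$. Averaging over the signs forces all unprimed indices $v$ to agree, and likewise all primed ones. Summing over types and using (11) gives
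$$\Lambda_+(\lambda)-\Lambda_-(\lambda)=\rho\sum_i\sum_{j<k}w_{ijk}\lambda_{ij}\lambda_{ik}+O\{n^{-3}(\log n)^2\}.\tag{12}$$

Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. On the component, define
$$q_+(y)=E_+\big[\exp\{\textstyle\sum_ig(\mathbf X_i)\}\,\varphi_I(y-m)\big],\qquad q_*(y)=E_-\big[\exp\{\textstyle\sum_ig(\mathbf X_i)\}\,\varphi_{\Sigma^X}(y-m)\big].$$
Both have mass $1+o(1)$. By (12), their Fourier transforms at $z$ have ratio $1+O\{n^{-3}(\log n)^2\}$ for $|z|_\infty\le H^{-\beta}$. Both transforms are bounded by $2\exp(-|z|^2/4)$ everywhere. Fourier inversion gives $\sup|q_+-q_*|=O\{n^{-3}(\log n)^2\}$. The dimension is at most $N$ and both functions have Gaussian tails, so $\int|q_+-q_*|=O(n^{-2})$.

The products over the at most $n$ components thus differ in $L^1$ by $o(1)$ times their mass. In particular, the unnormalized densities of the covariates have ratio $1+o(1)$, uniformly on $\mathcal G$. Each normalized law is a mixture of samples from $\mathcal P_0$, and so gives $\mathcal G$ probability $1-o(1)$. Hence the normalizing constants also have ratio $1+o(1)$.

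It follows that hypothesis $+$ is within total variation distance $o(1)$ of hypothesis $-$ with $\Sigma_\rho$ replaced by $\Sigma^X$. Conditioning on the covariates and on $m$, (6) and (10) show that this replacement costs $o(1)$. The two hypotheses are therefore asymptotically indistinguishable, which proves the theorem. ∎
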